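Claude

*Autonomous unpublished manuscript*

UDC 519.612

MATHEMATICS

# SETS OF DIVERGENCE OF COORDINATE RELAXATION FOR A QUADRATIC FUNCTIONAL

**Abstract.** We fix the order of the coordinates and the multipliers $q_k\in[0,2]$, and let the positive definite matrix vary. Convergence is required from every initial vector and every starting step. If the order is periodic and $\inf q_k>0$, or if the dimension is 2, the process converges either for no matrix or for almost every matrix, and we give the exact criterion. For the cyclic order with $\inf q_k>0$ it is $\sum(2-q_k)=\infty$. In dimension at least 3 this law fails for general schedules. Among the subsets of an explicit open set of full measure, the sets of divergence are exactly the $F_\sigma$ sets invariant under diagonal scaling.

Let $A=(a_{ij})$ be a real symmetric positive definite matrix of order $n\ge2$, and let $x^0$ solve $Ax=f$. Coordinate relaxation decreases the functional $(Ax,x)-2(f,x)$ by the steps

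$$x_{k+1}=x_k-q_k\,a_{i_ki_k}^{-1}(Ax_k-f,e_{i_k})\,e_{i_k},\qquad 0\le q_k\le2\quad(k=0,1,\dots).\tag{1}$$

The control sequence $\{i_k\}$ and the multipliers $\{q_k\}$ together form a *schedule*. When $\inf q_k(2-q_k)>0$, convergence was proved by A. Ostrowski [1] for quasicyclic control, and by S. Schechter [2] whenever every index recurs infinitely often (condition S). Yu. I. Lyubich [3] cut the control into successive shortest rounds containing all the indices. With $\varepsilon_p$ the least value of $q_k(2-q_k)$ in round $p$, he obtained convergence for every $A$ from the condition

$$\sum_p\varepsilon_p=\infty.\tag{2}$$

One step with $q_k=0$ or $q_k=2$ removes a whole round from this sum. For $A=I$, on the other hand, convergence\* is equivalent to the much weaker condition

$$\sum_{k:\ i_k=i}q_k(2-q_k)=\infty\qquad(i=1,\dots,n).\tag{3}$$

If $\sup q_k<2$, then (3) suffices for every $A$, as a case of the theorem of R. Aharoni and Y. Censor [4]. Later work on unrestricted orders, such as [5], keeps the multipliers away from 0 and 2. A step with $q_k$ near 2 is nearly a reflection: it moves the error far and hardly lowers the functional.

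We ask what happens between (2) and (3). *For a fixed schedule, what can the set of matrices be for which the process fails to converge?*

Notation: $\mathcal P$ is the cone of positive definite matrices, with Lebesgue measure, and $D\subset\mathcal P$ is the set for which the schedule does not converge. A set is *invariant* if it is preserved by $A\mapsto HAH$ for all nonsingular diagonal $H$. Let $X\subset\mathcal P$ consist of the matrices with unit diagonal, and on $X$ put $r_i=I-2e_ie_i^TA$. Let $\mathbb F$ be the field of rational functions of the $a_{ij}$, $i<j$. We single out two cases:

(I) the control is periodic and $\inf q_k>0$; here put $g_k=r_{i_k}$;

(II) $n=2$; here put $g_k=r_{i_k}$ if $q_k\ge1$, and $g_k=I$ otherwise.

In either case $b_k=g_0\cdots g_{k-1}e_{i_k}\in\mathbb F^n$ is a vector with polynomial entries.

**Theorem 1.** *In cases (I) and (II), suppose that*

$$\sum_{k:\ b_k\notin V}q_k(2-q_k)=\infty\quad\text{for every proper subspace }V\subset\mathbb F^n.\tag{4}$$

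*Then $D$ has measure zero and is of first category. If (4) fails, then $D=\mathcal P$.*

**Corollary 1.** *In cases (I) and (II), a schedule that converges for one matrix converges for almost every matrix. In particular, (3) implies convergence for almost every $A$.*

**Corollary 2.** *Let the order be cyclic, $1,\dots,n,1,\dots,n,\dots$, and let $\inf q_k>0$. If $\sum(2-q_k)=\infty$, the process converges for almost every $A$. Otherwise it converges for no $A$.*

For example, in cyclic order any infinite set of exact minimizations, however sparse, suffices for almost every matrix, even if all other steps are reflections. The word "almost" cannot be omitted, even under (3), as an example below shows. Theorem 1 is an analogue of the Denjoy–Luzin theorem on trigonometric series ([6], Ch. VI).

Let $\mathcal U\subset\mathcal P$ be the set of irreducible matrices for which the $n$ steps with $q=2$ generate an infinite group. For $n\ge3$ there are only finitely many irreducible finite reflection groups in $\mathbb R^n$ up to conjugacy ([7], Ch. 2). Hence $\mathcal U$ contains all irreducible matrices except the diagonal scalings of finitely many. It is open and has full measure. A *sweep* means $n$ consecutive steps that use each index once.

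**Theorem 2.** *Let $n\ge3$. A set $E\subset\mathcal U$ is the set of divergence of some schedule if and only if it is an invariant $F_\sigma$ set. For such an $E$, the schedule may be chosen in either of the following ways.*

*a) The control is a succession of sweeps, $1<q_k<2$, $q_k\to2$, and the numbers $\varepsilon_p$ form any prescribed summable sequence in $(0,1)$.*

*b) The control is any prescribed sequence satisfying condition S, and $0<q_k<2$.*

Since $I\notin\mathcal U$, all these schedules satisfy (3). Taking $E=\mathcal U$ gives the following.

**Corollary 3.** *Let $n\ge3$. For every summable sequence $\varepsilon_p\in(0,1)$ there is an over-relaxation schedule with these $\varepsilon_p$ that satisfies (3) and diverges for almost every matrix.*

Thus (2) cannot be weakened in terms of the $\varepsilon_p$, even if (3) is assumed and a null set of matrices is ignored. Theorem 2 also shows that neither hypothesis of (I) can be dropped when $n\ge3$. Its form recalls the theorem of F. Herzog and G. Piranian [8] on sets of convergence of power series. We do not classify the null sets arising in Theorem 1, or the possible behaviour outside $\mathcal U$.

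We begin with reductions common to both theorems. Replacing $A$ by $HAH$ conjugates the error maps of (1) by $H$. So $D$ is invariant, and it suffices to work on $X$. There invariance refers to the finite group $A\mapsto JAJ$, with $J$ diagonal and $J^2=I$. Put

$$v_i=A^{1/2}e_i,\qquad P_i=v_iv_i^T,\qquad R_i=I-2P_i=A^{1/2}r_iA^{-1/2}.$$

The $v_i$ are unit vectors with $(v_i,v_j)=a_{ij}$. For $y_k=A^{1/2}(x_k-x^0)$, step (1) reads $y_{k+1}=T_ky_k$, where $T_k=I-q_kP_{i_k}$ is a contraction. The numbers

$$\rho_N(A)=\inf_{k\ge N}\|T_k\cdots T_N\|$$

are nondecreasing in $N$, and convergence means that they all vanish. The sets $\{\rho_N\ge1/m\}$ are closed, so $D$ is always an $F_\sigma$ set.

For a second sequence of contractions $T_k'$ we have $|\rho_N-\rho_N'|\le\sum_{k\ge N}\|T_k-T_k'\|$. Consequently, *a summable perturbation of the factors does not affect convergence*.

Theorem 1 rests on two lemmas. The first adjoins one direction at a time, as does the lemma of [3].

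**Lemma 1.** *Let $0<s<2$ and $\eta>0$. Let $\beta_0,\dots,\beta_l$ be unit vectors, let $0=k_1<\dots<k_n=l$, and let $V_j$ be the span of $\beta_{k_1},\dots,\beta_{k_j}$. Suppose that $\beta_k\in V_j$ for $k<k_{j+1}$ $(1\le j<n)$, and that $|\det(\beta_{k_1},\dots,\beta_{k_n})|\ge\eta$. Then*

$$\|(I-s\beta_l\beta_l^T)\cdots(I-s\beta_0\beta_0^T)\|\le1-c,\qquad c=c(n,s,\eta)>0.$$

**Proof.** Let $|z_0|=1$, $z_{k+1}=(I-s\beta_k\beta_k^T)z_k$ and $\sigma^2=\sum_k(z_k,\beta_k)^2$. Then $1-|z_{l+1}|^2=s(2-s)\sigma^2$.

Let $p_j$ be the length of the projection of $z_0$ on $V_j$, with $V_0=0$. The steps preceding $k_j$ act only within $V_{j-1}$. Hence $|z_{k_j}-z_0|\le2p_{j-1}$ and $|(z_0,\beta_{k_j})|\le\sigma+2p_{j-1}$.

The distances from $\beta_{k_j}$ to $V_{j-1}$ are at most 1 and have product at least $\eta$, so each is at least $\eta$. Therefore

$$p_j\le p_{j-1}+\eta^{-1}(\sigma+3p_{j-1}).$$

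Since $p_0=0$ and $p_n=1$, the number $\sigma$ has a positive lower bound depending only on $n$ and $\eta$. ∎

**Lemma 2.** *Let $C$ be a fixed product of the matrices $r_i$. Let $d_1,d_2,\dots$ be nonzero polynomials of the form*

$$\det(C^{m_1}\gamma_1,\dots,C^{m_n}\gamma_n),\qquad m_j\in\mathbb Z,$$

*where the $\gamma_j$ are taken from a fixed finite set of polynomial vectors. Then $Z=\{A\in X: d_l(A)\to0\}$ has measure zero.*

**Proof.** On almost every line $A=I+tB$, none of the $d_l$ vanishes identically. By polar coordinates, it suffices to show that $Z$ meets each such line in a null set. Let $\mathcal I$ be the interval on which $I+tB\in X$. For $t\in\mathcal I$, the matrix $C(t)$ is similar to an orthogonal matrix.

The splitting field of the characteristic polynomial of $C(t)$ over $\mathbb C(t)$ is the field of meromorphic functions on a compact connected Riemann surface $\mathcal R$. Let $\lambda_j$ be the distinct roots. The product $\prod_j(C-\lambda_jI)$ vanishes at all points over $\mathcal I$, and hence identically. Thus $C^m=\sum_j\lambda_j^m\Pi_j$ with meromorphic matrices $\Pi_j$.

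Let $\Lambda$ be the multiplicative group generated by the $\lambda_j$. At a point over $t=0$ all $\lambda_j$ equal $\pm1$. So the only possible constants in $\Lambda$ are $\pm1$.

Passing to a subsequence only enlarges $Z$. We may therefore fix the $\gamma_j$ and expand the determinant as a finite sum

$$d_l=\sum_\alpha c_\alpha\mu_{\alpha,l},\qquad\mu_{\alpha,l}\in\Lambda,$$

with meromorphic $c_\alpha$ independent of $l$. Along a further subsequence, each ratio $\mu_{\alpha,l}/\mu_{\alpha',l}$ is either independent of $l$ or takes pairwise distinct values in $\Lambda$. Merge the terms related in the first way. Then only the second possibility remains for $\alpha\ne\alpha'$. The $c_\alpha$ are not all zero, because $d_l\ne0$.

Take a compact interval $\mathcal I'\subset\mathcal I$ that avoids the finitely many values of $t$ lying under branch points or poles of the $c_\alpha$, and lift it to $\mathcal R$. On it $\lambda_j=e^{\mathrm i\theta_j(t)}$ with real analytic $\theta_j$. We claim that any sequence of distinct $\mu_l=e^{\mathrm i\psi_l}\in\Lambda$ satisfies

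$$\int_{\mathcal I'}u\,\mu_l\,dt\to0\qquad(u\in L^1).\tag{5}$$

The derivatives $\psi_l'$ lie in the finite-dimensional space $W$ spanned by the $\theta_j'$. By analytic continuation, an element $\sum x_j\theta_j'$ of $W$ determines the differential $\sum x_j\,d\lambda_j/\lambda_j$ on $\mathcal R$. The residues of this differential, at the finitely many zeros and poles of the $\lambda_j$, are therefore linear functionals on $W$. For $\psi_l'$ these residues are integers, namely the orders of $\mu_l$. They determine $\mu_l$ up to a constant in $\Lambda$, that is, up to sign. It follows that $\|\psi_l'\|\to\infty$.

Every subsequence has a further subsequence along which $\psi_l'/\|\psi_l'\|$ converges in $W$, and hence in $C^1$, to a nonzero analytic function. On a closed interval containing none of its finitely many zeros, integration by parts gives $\int e^{\mathrm i\psi_l}dt=O(\|\psi_l'\|^{-1})$. The indicators of such intervals span a dense subspace of $L^1$. This proves (5).

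The $d_l$ are uniformly bounded on $\mathcal I'$. Dominated convergence and (5) now give

$$0=\lim_l\int_{Z\cap\mathcal I'}|d_l|^2dt=\sum_\alpha\int_{Z\cap\mathcal I'}|c_\alpha|^2dt.$$

Hence $Z\cap\mathcal I'$ is null. Countably many intervals $\mathcal I'$ cover all but finitely many points of $\mathcal I$. ∎

**Proof of Theorem 1.** Put $G_k=A^{1/2}g_kA^{-1/2}$. Let $s_k=2-q_k$ if $g_k=r_{i_k}$, and $s_k=q_k$ if $g_k=I$. Then $T_k=G_k(I-s_kP_{i_k})$. The vectors $z_k=G_0\cdots G_{k-1}y_k$ have the same lengths as the $y_k$, and

$$z_{k+1}=(I-s_k\beta_k\beta_k^T)z_k,\qquad\beta_k=A^{1/2}b_k(A),\quad|\beta_k|=1.\tag{6}$$

In both cases there is $s\in[1,2)$ with $s_k\le s$ for all $k$. Since $q_k(2-q_k)=s_k(2-s_k)$, we may replace the terms in (4) by $s_k$.

Suppose that (4) fails for $V$, and take any $A\in X$. Any $n$ of the vectors $b_k\in V$ have determinant identically zero. So some unit vector $z$ is orthogonal to all the corresponding $\beta_k$. By (6),

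$$|z_{k+1}-z|\le|z_k-z|+s_k|(z,\beta_k)|.$$

Starting from $z_N=z$ with $N$ large, we obtain $|z_k-z|\le\frac12$ for all $k\ge N$. Thus $A\in D$.

Now assume (4). Every $b_k$ has the form $C^m\gamma$ required in Lemma 2. In case (I), with period $L$, we have $b_{mL+j}=C^mb_j$ for $C=g_0\cdots g_{L-1}$. In case (II), every product of $r_1$ and $r_2$ equals $C^m$ or $C^mr_1$, with $C=r_1r_2$.

Retain each step $k$ independently with probability $s_k/s$, and give every retained step the factor $I-s\beta_k\beta_k^T$. By independence, the products in (6) are the expectations of the corresponding random products.

Only countably many proper subspaces of $\mathbb F^n$ are spanned by vectors $b_k$. By (4) and the Borel–Cantelli lemma, almost surely infinitely many retained $b_k$ lie outside each of them. Fix such an outcome, and cut the retained sequence into successive shortest blocks that span $\mathbb F^n$. In block $l$, select the $n$ vectors that are not in the $\mathbb F$-span of their predecessors in the block. Let $d_l$ be their determinant.

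By Lemma 2, for almost every $A$ there is $\eta>0$ such that $\sqrt{\det A}\,|d_l(A)|\ge\eta$ for infinitely many $l$. Each of these blocks satisfies the hypotheses of Lemma 1. Indeed, the selected vectors remain independent at $A$, while minors that vanish identically also vanish at $A$. Hence the random products tend to zero, from every starting step.

By Fubini's theorem, for almost every $A$ this happens almost surely. Taking expectations gives $A\notin D$. Finally, a null $F_\sigma$ set is of first category. ∎

Corollary 1 is immediate.

**Proof of Corollary 2.** If the sum is finite, (4) fails. If it is infinite, it is infinite along the steps that use some one index. Discard a few initial steps and renumber cyclically, so that this index is 1. Then $b_{mn}=C^me_1$ with $C=r_1\cdots r_n$.

It suffices to show that any $n$ of these vectors are independent over $\mathbb F$. A proper subspace then contains at most $n-1$ of them, and (4) follows. For distinct $m_i\ge0$,

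$$\det(C^{m_1}e_1,\dots,C^{m_n}e_1)=\det(e_1,Ce_1,\dots,C^{n-1}e_1)\cdot\frac{\det(\lambda_j^{m_i})}{\det(\lambda_j^{i-1})},$$

where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $C$. The quotient is a symmetric polynomial in the $\lambda_j$, so both factors are polynomials in the $a_{ij}$. We show that neither is zero. For this purpose $A$ need not be positive definite.

If $A$ is tridiagonal, then $Ce_j\in-2a_{j,j+1}e_{j+1}+\operatorname{span}(e_1,\dots,e_j)$. So the first factor is nonzero when all $a_{j,j+1}\ne0$.

Next let $A$ be block diagonal with blocks of order 2, and one block of order 1 if $n$ is odd. A block with off-diagonal entry $a$ gives a block of $C$ with determinant 1 and trace $4a^2-2$. We can thus arrange the eigenvalues $z^{\pm1},z^{\pm2},\dots,z^{\pm\lfloor n/2\rfloor}$, together with $-1$ for odd $n$. For large $z$ a single term dominates $\det(\lambda_j^{m_i})$, so the second factor is nonzero. ∎

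**Example.** Take the matrix $\operatorname{tridiag}(-1,2,-1)$ in cyclic order. We may identify $v_i$ with $(f_i-f_{i+1})/\sqrt2$, where $f_1,\dots,f_{n+1}$ is an orthonormal basis of $\mathbb R^{n+1}$. Then $R_i$ is a transposition. The step with index $i$ in sweep $m$ has

$$\beta=(f_{m+1}-f_{m+i+1})/\sqrt2\qquad(\text{subscripts mod }n+1).$$

Put $q=1$ when $m\equiv1$ and $i<n$, or when $m\equiv2$ and $i=n$. Put $q=2$ otherwise. Each coordinate is then minimized exactly once in every $n+1$ sweeps, so (3) holds. But none of the $\beta_k$ with $s_k\ne0$ involves $f_1$. Hence (6) fixes $f_1-\frac1{n+1}\sum f_j$, and the process diverges.

We pass to Theorem 2, and assume $n\ge3$ from now on. Put $U=\mathcal U\cap X$. Let $\Gamma$ be the group of functions $X\to O(n)$ generated by $R_1,\dots,R_n$. Let $\Gamma_0$ be the normal subgroup represented by words in which every $R_i$ occurs an even number of times.

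Let $\mathfrak g$ be the space of skew-symmetric matrices with the Frobenius norm, and write $\operatorname{Ad}(g)\xi=g\xi g^{-1}$. Only scalars commute with $\operatorname{Ad}O(n)$, as one sees from diagonal sign matrices and permutations. In particular, this representation is irreducible. A matrix function $F$ is called *equivariant* if $F(JAJ)=JF(A)J$. All elements of $\Gamma$ are equivariant.

We use three published facts.

- An infinite irreducible subgroup of $O(n)$ generated by reflections is dense in $O(n)$ (M. Eaton and M. Perlman [9]). This applies to $\Gamma(A)$ for $A\in U$, since an invariant subspace either contains or is orthogonal to each $v_i$.
- For every $\delta>0$ there is a nontrivial element $t$ of the free group on two letters with $\|t(a,b)-I\|\le\delta$ for all unitary $a,b$ of order $n$ (A. Thom [10], Corollary 1.2).
- The group $SO(3)$ contains a free group of rank two (F. Hausdorff [11]).

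The tool for Theorem 2 is the next lemma, of Stone–Weierstrass type. Its proof combines Thom's words with the classical approximation of $\frac12$ by polynomials with integer coefficients. Finite families of uniformly small words without a common fixed direction also appear in [12], §6.1.

**Lemma 3.** *Let $\xi:X\to\mathfrak g$ be continuous, equivariant and zero outside $U$. On every compact $K\subset X$, the function $e^\xi$ is a uniform limit of elements of $\Gamma_0$.*

**Proof.** We may assume that $K$ is invariant. Let $\mathfrak L$ be the set of continuous $\eta:K\to\mathfrak g$ that vanish outside $U$ and for which every $e^{t\eta}$, $t\in\mathbb R$, is a uniform limit of elements of $\Gamma_0$. By the Lie product formula, $\mathfrak L$ is a closed linear space. Its elements are equivariant, and it is stable under $\operatorname{Ad}\Gamma$. We must show that $\xi|_K\in\mathfrak L$.

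1) *Fix $A_0\in K\cap U$. For each $\delta>0$ there is $w\in\Gamma_0$ with $\|w-I\|\le\delta$ on $X$, $w=I$ outside $U$, and $w(A_0)\ne I$.*

Call a normal subgroup $N$ of $\Gamma$ *large* if $N\subset\Gamma_0$ and $N(A_0)$ is dense in $SO(n)$. For density it suffices that $N(A_0)\not\subset\{\pm I\}$. Indeed, the closure of $N(A_0)$ is normal in $O(n)$, so its Lie algebra is $\mathfrak g$ or 0. In the latter case it is finite, commutes with $SO(n)$, and consists of scalars. The intersection of two large subgroups is large, because it contains their mutual commutators and $SO(n)$ is perfect.

The set $X\setminus U$ is a finite union of sets $Y$ of two kinds: single matrices with a finite group, and the sets of matrices that split along a given partition of the indices. For each $Y$, the subgroup $\{w\in\Gamma_0:w=I\text{ on }Y\}$ is large. For the first kind, it has finite index in $\Gamma$. For the second, choose $i,j$ in different parts with $(A_0)_{ij}\ne0$. The subgroup contains $(R_iR_j)^2$, whose value at $A_0$ is a nontrivial plane rotation.

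Let $N$ be the intersection of these large subgroups. Thom's word $t$ is not identically $I$ on $SO(n)^2$, by Hausdorff's theorem. So $w=t(a,b)$ has the required properties for suitable $a,b\in N$.

2) *The values of $\mathfrak L$ at $A_0$ fill $\mathfrak g$.*

Let $\mathcal Z$ be the ring of finite sums $\sum\pm\operatorname{Ad}(w_j)$ with $w_j\in\Gamma$. Take $w$ from 1) with $\delta=\frac14$, and put $Q=2I-\operatorname{Ad}w-\operatorname{Ad}w^{-1}$. Then $0\le Q\le\frac14$ and $Q(A_0)\ne0$. By irreducibility, finitely many conjugates $Q_1,\dots,Q_r$ of $Q$ under $\operatorname{Ad}\Gamma$ have no common kernel at $A_0$. Hence

$$M=\sum_{j=1}^rQ_j^{\,r}\in\mathcal Z,\qquad0\le M\le\tfrac14,\qquad M(A_0)\text{ is positive definite}.$$

Let $M$ have $L$ terms, and put

$$\nu_m=\lceil\sqrt{m+1}\,\rceil,\qquad B_m=I-(I-2M)^{\nu_m}\qquad(m\ge0).$$

Then $0\le B_m\le I$. Also $\frac12B_m\in\mathcal Z$, with at most $L_m=(1+2L)^{\nu_m}$ terms, and $\kappa=\sum2^{-m}L_m^2$ is finite.

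Take $h_0$ from 1), with $\delta$ to be chosen small. Writing $\frac12B_m=\sum_j\pm\operatorname{Ad}(w_j)$, define, with the same signs,

$$h_{m+1}=\prod_jw_jh_m^{\pm1}w_j^{-1}\in\Gamma_0,\qquad\eta_m=2^m\log h_m.$$

There are constants $c_0,c_1>0$ such that $|\log\prod e^{\xi_j}-\sum\xi_j|\le c_1(\sum|\xi_j|)^2$ whenever $\sum|\xi_j|\le c_0$. As long as $2^{-m}L_m|\eta_m|\le c_0$, we therefore have, pointwise,

$$\eta_{m+1}=B_m\eta_m+\zeta_m,\qquad|\zeta_m|\le2c_12^{-m}L_m^2|\eta_m|^2.\tag{7}$$

Choose $\delta$ so small that $2\kappa|\eta_0|\le c_0$ and $8c_1\kappa|\eta_0|\le1$ everywhere. By induction, (7) holds for all $m$, with $|\eta_m|\le2|\eta_0|$. Thus $\sum|\zeta_m|$ converges uniformly and is at most $8c_1\kappa|\eta_0|^2$.

For each $j$, the product $\prod_{m\ge j}(1-(1-2t)^{\nu_m})$ converges uniformly on $[0,\frac14]$. Indeed, it converges uniformly on every $[\tau,\frac14]$ with $\tau>0$, and its partial products are at most $2\nu_j\tau$ on $[0,\tau]$. The limit is positive for $t>0$. By the spectral theorem and the formula

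$$\eta_{m+1}=B_m\cdots B_0\eta_0+\sum_{j=0}^mB_m\cdots B_{j+1}\zeta_j,$$

the $\eta_m$ converge uniformly to a function $\eta$. Moreover,

$$|\eta(A_0)|\ge c\,|\eta_0(A_0)|-8c_1\kappa|\eta_0(A_0)|^2,$$

where $c>0$ depends only on $M(A_0)$. For small $\delta$ the right side is positive.

The function $\eta$ vanishes outside $U$, and $h_m^{\lfloor2^mt\rfloor}\to e^{t\eta}$ uniformly. So $\eta\in\mathfrak L$ and $\eta(A_0)\ne0$. Irreducibility gives the assertion.

3) *The space $\mathfrak L$ is stable under multiplication by continuous invariant functions.*

The real span $\mathcal B$ of $\operatorname{Ad}\Gamma$ maps $\mathfrak L$ into itself. For $B\in\mathcal B$ put

$$\Phi(B)=\frac1{2n}\sum_{i=1}^n\big(B+\operatorname{Ad}(R_i)\,B\operatorname{Ad}(R_i)\big)\in\mathcal B.$$

At each $A$, the map $\Phi$ is an average of orthogonal projections on $\operatorname{End}\mathfrak g$. For $A\in U$ it fixes only the scalars. Hence $\Phi^m(B)\to(\operatorname{tr}B/\dim\mathfrak g)I$ uniformly on compact subsets of $U$, and the sequence is bounded on $K$. For $\eta\in\mathfrak L$ and $\tau>0$, the set $\{|\eta|\ge\tau\}$ is a compact subset of $U$. So $\Phi^m(B)\eta$ converges uniformly on $K$, and $(\operatorname{tr}B)\eta\in\mathfrak L$.

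Take $B=\operatorname{Ad}(wR_iw^{-1}R_j)$. The matrix in parentheses is a plane rotation through twice the angle between $wv_i$ and $v_j$. Therefore

$$\operatorname{tr}B=4(n-2)(wv_i,v_j)^2+\text{const}.$$

Thus $\mathfrak L$ is stable under multiplication by the invariant functions $(wv_i,v_j)^2$, $w\in\Gamma$.

These functions determine $A$ up to $A\mapsto JAJ$. First, they give all $|a_{ij}|$, and so the graph of $A$. Next, for a chordless cycle $j_0,\dots,j_m$ of this graph,

$$(R_{j_{m-1}}\cdots R_{j_1}v_{j_0},v_{j_m})=a_{j_0j_m}+(-2)^{m-1}a_{j_0j_1}\cdots a_{j_{m-1}j_m}.$$

The square of this expression gives the product of the entries around the cycle. Chordless cycles generate the cycle space, so the signs of the entries are determined up to $J$. The Stone–Weierstrass theorem, applied on the quotient of $K$ by the sign changes, proves 3).

Finally, for each $A\in K$ choose $\eta^A\in\mathfrak L$ with $\eta^A(A)=\xi(A)$. This is possible by 2) for $A\in U$; outside $U$ take $\eta^A=0$. For $\tau>0$, the sets $\{|\eta^A-\xi|<\tau\}$ form an invariant open cover of $K$. By 3), a finite invariant partition of unity subordinate to it yields an element of $\mathfrak L$ within $\tau$ of $\xi$. Hence $\xi|_K\in\mathfrak L$. ∎

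**Proof of Theorem 2.** Necessity was shown in the preliminary reductions. Let $E\subset U$ be an invariant $F_\sigma$ set.

We first describe operators that sweeps can produce. The products of sweeps with all multipliers equal to 2 form a group $\Gamma'$, since reversing such a sweep inverts it. We claim that $\Gamma_0\subset\Gamma'$.

For a set $S$ of indices, let $R_S$ be the product of the $R_j$, $j\in S$, in increasing order. If $i\notin S$ and $S'$ is the complement of $S\cup\{i\}$, then $R_SR_iR_{S'}$ and $R_{S\cup\{i\}}R_{S'}$ are both sweeps. Hence $\Gamma'R_SR_i=\Gamma'R_{S\cup\{i\}}$. Since $R_i^2=I$, we get $\Gamma'R_SR_i=\Gamma'R_{S\triangle\{i\}}$ for all $S$ and $i$. So $\Gamma'w=\Gamma'$ for a word $w$ with even multiplicities, which proves the claim.

Next take a sweep that starts at index $i$ with multiplier $2-s$, its other multipliers being 2. Follow it by the reversed sweep with all multipliers 2. The result is $I-sP_i$. With $s=1-2^{-1/l}$, repeating this pair $l$ times gives $I-\frac12P_i$.

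We now encode $E$ by continuous invariant functions $\chi_l:X\to[0,1]$, vanishing outside $U$, such that

$$\chi_l(A)=1\text{ for all large }l\ \ (A\in E),\qquad\chi_l(A)=0\text{ for infinitely many }l\ \ (A\notin E).\tag{8}$$

Write $E$ as an increasing union of closed invariant sets $E_m$. Put $\delta_m=\min(1,\operatorname{dist}(\cdot,E_m))$, using the Frobenius distance, with $\delta_m=1$ if $E_m$ is empty. Let $\tau:[0,\infty)\to[0,1]$ be continuous, equal to 1 on $[\frac12,1]$, and zero outside $[\frac14,2]$. Enumerate the functions $\tau(2^j\delta_m)$, $j\ge0$, $m\ge1$, as $\phi_1,\phi_2,\dots$.

Fix $m$. At a point of $E_m$, all the functions $\tau(2^j\delta_m)$ vanish. At any other point, only finitely many are nonzero and at least one equals 1. Therefore (8) holds for

$$\chi_l=(1-\phi_l)\min\big(1,\ l\operatorname{dist}(\cdot,X\setminus U)\big).$$

For $A\in U$, write $v_n=v'+v''$, where $v'\in V=\operatorname{span}(v_1,\dots,v_{n-1})$ and $v''\perp V$. Both components are nonzero, since $A$ is irreducible and nonsingular. Let $\vartheta$ be the angle between $v_n$ and $V$, and put

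$$\xi_*=\vartheta\,\frac{v'v''^T-v''v'^T}{|v'|\,|v''|}.$$

This function is bounded, continuous and equivariant on $U$, and $e^{\xi_*}v_n=v'/|v'|\in V$. The functions $\xi_l=\chi_l\xi_*$, extended by zero, satisfy the hypotheses of Lemma 3. Choose $w_l\in\Gamma_0$ with $\|w_l-e^{\xi_l}\|\le2^{-l}$ on the compact set $\{A\in X:A\ge I/l\}$.

The schedule consists of stages $l=1,2,\dots$. Stage $l$ is a succession of sweeps, with multipliers 2 and $1+2^{-1/l}$, whose product is

$$w_l(I-\tfrac12P_n)w_l^{-1}\,(I-\tfrac12P_{n-1})\cdots(I-\tfrac12P_1).$$

At each fixed $A\in X$, these products differ by a summable sequence from

$$F_l=e^{\xi_l}(I-\tfrac12P_n)e^{-\xi_l}\,(I-\tfrac12P_{n-1})\cdots(I-\tfrac12P_1).$$

So convergence at $A$ is decided by the $F_l$.

If $A\in E$, then by (8) we have $e^{\xi_l}v_n\in V$ for all large $l$. For these $l$, the operator $F_l$ fixes $v''$, and the process diverges.

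If $A\notin E$, then infinitely many $F_l$ equal $(I-\frac12P_n)\cdots(I-\frac12P_1)$. This operator has norm less than 1, because a vector whose length it preserves is orthogonal to every $v_i$. The process therefore converges. Thus $D\cap X=E$.

To obtain a), note that the rounds of this schedule are its sweeps, and each of them contains a multiplier 2. In sweep $p$, replace every $q_k$ by $\min(q_k,\,1+\sqrt{1-\varepsilon_p}\,)$. The least value of $q_k(2-q_k)$ in that sweep becomes exactly $\varepsilon_p$. Also $1<q_k<2$ and $q_k\to2$. The total change in the multipliers is at most $n\sum\varepsilon_p$, so $D$ is unchanged.

To obtain b), use condition S to embed the schedule from a) as a subsequence of the prescribed control. Give each remaining step $k$ the multiplier $2^{-k-1}$. This is a summable perturbation of inserting identity factors, so again $D$ is unchanged. ∎

## CITED LITERATURE

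[1] A. M. Ostrowski, Rend. Mat. e Appl. (5), **14**, 140 (1954).

[2] S. Schechter, Comm. Pure Appl. Math., **12**, No. 2, 313 (1959).

[3] Yu. I. Lyubich, *Rates of convergence of coordinate relaxation for a quadratic functional*, Dokl. Akad. Nauk SSSR (1967); translation: SovietRxiv ru-196701.78502.

[4] R. Aharoni, Y. Censor, Linear Algebra Appl., **120**, 165 (1989).

[5] C. S. Güntürk, N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space*, arXiv:1901.07516.

[6] A. Zygmund, *Trigonometric Series*, vol. I, Cambridge, 1959.

[7] J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge, 1990.

[8] F. Herzog, G. Piranian, Duke Math. J., **16**, 529 (1949).

[9] M. L. Eaton, M. D. Perlman, *Generating O(n) with reflections*, Pacific J. Math., **73**, 73 (1977).

[10] A. Thom, *Convergent sequences in discrete groups*, Canad. Math. Bull., **56**, 424 (2013); arXiv:1003.4093.

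[11] F. Hausdorff, Math. Ann., **75**, 428 (1914).

[12] *Positive almost laws in every fixed unitary dimension*, arXiv:2612.28531.

\* Throughout, a schedule *converges* for $A$ if $x_k\to x^0$ for every initial vector and every step $N$ at which the process is started. This excludes accidental termination in finitely many steps. If no $q_k$ equals 1, all steps are invertible and it is enough to take $N=0$.
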